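# A Short Proof of the Two-Period Convex Hull for Stochastic Generation Scheduling with Regulation Reserve

Claude

*Autonomous unpublished manuscript*

Huang, Pan, and Guan described the convex hull of the feasible schedules of one generator that supplies energy and regulation reserve on a two-period scenario tree. Their proof classifies the optimal solutions of all linear objectives and then counts independent tight constraints. We give a short, direct proof. It covers any number $n$ of scenarios under the usual conditions $0\le\underline C\le\overline V\le\min\{\underline C+V,\overline C-V\}$ on the generation and ramping limits, a range that includes theirs. We construct a step function with at most three values for the first-period output, and two integrals of this function account for all six families of strong valid inequalities. The construction writes every point of the polytope as an explicit convex combination of at most $2n+3$ feasible schedules.

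*Key words*: unit commitment; regulation reserve; scenario tree; convex hull; dependent rounding

## 1. Introduction

Unit commitment (UC) models decide when each generator runs and how much it produces. Their linear relaxations can be tightened by studying one generator at a time. Two-period convex hulls are especially useful, because their inequalities apply to every pair of consecutive periods. Under uncertainty the second period has many scenarios, and a shut-down in any one of them limits the first-period output, and hence the output and reserve available in the others.

In the deterministic setting, Damcı-Kurt et al. (2016) obtain the two-period ramp-up and ramp-down hulls. Pan and Guan (2016a) treat both ramping directions together for two and three periods. They read the weights of a convex combination from the commitment variables and then find the generation amounts face by face. Tian et al. (2026) use convex combinations for a two-period model without start-up variables, and Elgersma et al. (2026) derive that hull more briefly by projection. Huang et al. (2021b) study regulation reserve in security-constrained UC.

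For scenario trees, Pan and Guan (2016b) study a model without reserve. Huang et al. (2021a, Theorem 1) give the two-period hull with regulation reserve and start-up/shut-down ramping limits, which is the subject of this paper. Theirs is the only earlier proof of it that we know. It establishes validity, full dimension, facet properties, and dominance. It then sorts the optimal solutions of an arbitrary linear objective into six families, using twenty cases on the objective coefficients, and lists $5n+4$ independent tight inequalities for each family.

We instead express a fractional point as the average of feasible schedules indexed by $t\in[0,1)$. This device is known from dependent randomized rounding (Bertsimas et al. 1999) and from the geometric method of Zuckerberg (2016), which Gupte et al. (2020) simplified and Bärmann and Schneider (2021) extended beyond binary variables. We also borrow two devices from the UC literature. One is to use the maximum available output as a variable (Carrión and Arroyo 2006). The other is that a continuous variable confined between two compatible bounds can be added without harming integrality (Gentile et al. 2017; see also Elgersma et al. 2026, Lemma III.1). No result from these papers is assumed. Our contributions are the following.

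1. We show that the inequalities of Huang et al. (2021a) link the scenarios only through the root variables and two minima, and that the six families reduce to two conditions.
2. We construct a distribution of the first-period output that serves all scenarios at once. This proves their theorem without any analysis of facets, objectives, or extreme points, and it gives an explicit decomposition.

Section 2 states the model and changes coordinates. Section 3 proves the theorem, and Section 4 concludes. A short supplement treats generators of smaller capacity.

## 2. Mathematical Formulation

The scenario tree has root $0$ and leaves $\mathcal N=\{1,\dots,n\}$, where $n\ge1$, and we put $\mathcal V=\mathcal N\cup\{0\}$. The generator has output limits $\underline C$ and $\overline C$, ramping limit $V$, and start-up/shut-down ramping limit $\overline V$. We write $C=\overline C-\underline C$, $S=\overline V-\underline C$, and $[s]^+=\max\{s,0\}$. Unless stated otherwise, we assume

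$$\underline C\ge0,\qquad 0\le S\le V,\qquad S+V\le C. \tag{1}$$

These are the parameter conditions of Huang et al. (2021a, Section 2), with equality allowed. Their Theorem 1 also assumes $C>2V$, which we do not need.

At node $i$, the variable $y_i$ is the online status, $r_i$ is the output above $\underline C$, and $w_i^+$ and $w_i^-$ are the regulation-up and regulation-down reserves. Each leaf also has a start-up variable $u_i$. The feasible set $P_2$ consists of the points $(r,w^+,w^-,y,u)\in\mathbb R^{5n+4}$ with $y$ and $u$ binary and

$$\begin{align}
&u_i\le y_i,\quad u_i+y_0\le1,\quad y_i-u_i\le y_0, &&\forall i\in\mathcal N,\tag{2a}\\
&w_i^+\ge0,\quad 0\le w_i^-\le r_i, &&\forall i\in\mathcal V,\tag{2b}\\
&r_0+w_0^+\le Cy_0,\tag{2c}\\
&r_i+w_i^+\le Cy_i, &&\forall i\in\mathcal N,\tag{2d}\\
&r_i+w_i^+-r_0\le\overline V+(V-S)y_0-\underline Cy_i, &&\forall i\in\mathcal N,\tag{2e}\\
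&r_0-r_i+w_i^-\le\overline V+(V-S)y_i-\underline Cy_0, &&\forall i\in\mathcal N.\tag{2f}
\end{align}$$

The polytope $Q_2\subseteq\mathbb R^{5n+4}$ is defined by (2a)–(2c), $u\ge0$, and the following inequalities for all $i,j,k\in\mathcal N$, which are (4a)–(4f) in Huang et al. (2021a):

$$\begin{align}
r_0&\le Sy_0+(C-S)(y_i-u_i),\tag{3a}\\
r_i+w_i^+&\le(S+V)y_i-Vu_i+(C-S-V)(y_j-u_j),\tag{3b}\\
w_i^++w_i^-&\le(S+V)y_i-Vu_i+(V-S)(y_j-u_j),\tag{3c}\\
r_i+w_i^+-r_0&\le Vy_i-(V-S)u_i,\tag{3d}\\
r_0-r_i+w_i^-&\le Sy_0+(V-S)(y_j-u_j),\tag{3e}\\
r_i+w_i^+-r_j+w_j^-&\le(S+V)y_i-Vu_i+(V-S)(y_k-u_k),\quad i\ne j.\tag{3f}
\end{align}$$

We replace the reserves and the leaf statuses by the coordinates

$$a_i=r_i-w_i^-,\quad b_i=r_i+w_i^+\quad(i\in\mathcal V),\qquad z_i=y_i-u_i\quad(i\in\mathcal N).$$

Thus $[a_i,b_i]$ is the regulation range, and $z_i$ indicates that the generator is online at both $0$ and $i$. This change is linear and invertible, so it preserves convex hulls. The constraints common to $P_2$ and $Q_2$ become

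$$\begin{align}
&0\le z_i\le y_0,\quad 0\le u_i\le1-y_0, &&\forall i\in\mathcal N,\tag{4a}\\
&0\le a_i\le r_i\le b_i,\quad b_0\le Cy_0, &&\forall i\in\mathcal V.\tag{4b}
\end{align}$$

For each leaf we abbreviate $d_i=b_i-Su_i-Vz_i$.

**The set $P_2$.** Given (4), each leaf has four possible binary states, and $r_0=0$ whenever $y_0=0$. Substitution in (2d)–(2f) gives the following.

| $(y_0,z_i,u_i)$ | State | Constraints (2d)–(2f) |
|---|---|---|
| $(0,0,0)$ | stays offline | $b_i=0$ |
| $(0,0,1)$ | starts up | $b_i\le S$ |
| $(1,0,0)$ | shuts down | $b_i=0$ and $r_0\le S$ |
| $(1,1,0)$ | stays online | $a_i\ge r_0-V$ and $b_i\le\min\{r_0+V,C\}$ |

Since $S\le V$, the set $P_2$ is therefore described by (4), binary $(y_0,z,u)$, and

$$\begin{align}
&r_0\le S\quad\text{unless } z_1=\dots=z_n=1,\tag{5a}\\
&a_i\ge[r_0-V]^+,\qquad d_i\le z_i\min\{r_0,C-V\},\qquad\forall i\in\mathcal N.\tag{5b}
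\end{align}$$

**The polytope $Q_2$.** In the new coordinates, inequalities (3) read

$$\begin{aligned}
\text{(3a):}\quad&r_0\le Sy_0+(C-S)z_i,\\
\text{(3e):}\quad&r_0\le Sy_0+a_i+(V-S)z_j,\\
\text{(3d):}\quad&d_i\le r_0,\\
\text{(3b):}\quad&d_i\le Sz_i+(C-V-S)z_j,\\
\text{(3c), (3f):}\quad&d_i\le Sz_i+a_j+(V-S)z_k,
\end{aligned}$$

where (3c) supplies the case $j=i$ of the last line. The coefficients in parentheses are nonnegative by (1), so the strongest instances use the smallest $z$ and the smallest $a$. Define

$$\lambda=\min_{i\in\mathcal N}z_i,\qquad\alpha=\min_{i\in\mathcal N}a_i,\qquad p=\min\{r_0,\ (C-V)\lambda,\ \alpha+V\lambda\}.$$

Then $Q_2$ is described by (4) and

$$\begin{align}
r_0&\le S(y_0-\lambda)+\min\{C\lambda,\ \alpha+V\lambda\},\tag{6a}\\
d_i&\le\min\{r_0,\ p+S(z_i-\lambda)\},\qquad\forall i\in\mathcal N.\tag{6b}
\end{align}$$

Indeed, (6a) collects the first two lines and (6b) the last three. The term $r_0$ in $p$ adds only the redundant bound $d_i\le r_0+S(z_i-\lambda)$.

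## 3. The Two-Period Convex Hull

We first check validity and then decompose an arbitrary point of $Q_2$.

**Proposition 1.** *Under (1), we have $P_2\subseteq Q_2$.*

*Proof.* At a point of $P_2$, $\lambda$ is $0$ or $1$. If $\lambda=1$, then $y_0=z_i=1$ for all $i$, and (4b) and (5b) give $r_0\le\min\{C,\alpha+V\}$. This is (6a). It also shows that $p=\min\{r_0,C-V\}$, so (5b) gives (6b).

If $\lambda=0$, then $p=0$, and (4b) and (5a) give $r_0\le Sy_0$, which is (6a). By (5b), $d_i\le z_ir_0\le\min\{r_0,Sz_i\}$, which is (6b). □

For the converse, we let the generator stay online in all scenarios with weight $\lambda$. Only on that event may the root output exceed $S$. We assign the amount $p$ of $r_0$ to that event, place as much of the remainder as fits outside it at level $S$, and return any excess to the event.

**Proposition 2.** *Under (1), every point of $Q_2$ is a convex combination of at most $2n+3$ points of $P_2$.*

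*Proof.* Fix a point of $Q_2$. For each coordinate $v$ we construct a step function $\hat v$ on $[0,1)$ with $\int\hat v=v$, so that at every $t$ the values form a point of $P_2$. All integrals are over $[0,1)$, and $\mathbf 1_I$ is the indicator of $I$. A denominator below vanishes only when its numerator does, and we read $0/0$ as $0$.

*Step 1: Commitment.* Let

$$\hat y_0=\mathbf 1_{[0,y_0)},\qquad\hat z_i=\mathbf 1_{[0,z_i)},\qquad\hat u_i=\mathbf 1_{[1-u_i,1)}.$$

These functions are binary, have the required integrals, and satisfy (4a) pointwise. All the $\hat z_i$ equal $1$ on $[0,\lambda)$.

*Step 2: Root output.* Let

$$q=\min\{r_0-p,\ S(y_0-\lambda)\},\qquad x=r_0-q=\max\{p,\ r_0-S(y_0-\lambda)\}.$$

Then $q\ge0$, and (6a) and the definition of $p$ give

$$0\le p\le x\le\min\{C\lambda,\ \alpha+V\lambda\}.\tag{7}$$

Define

$$\hat r_0=\frac x\lambda\,\mathbf 1_{[0,\lambda)}+S\,\mathbf 1_{[\lambda,\ \lambda+q/S)}.$$

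Its integral is $x+q=r_0$, and (5a) holds pointwise. Moreover $0\le\hat r_0\le C\hat y_0$, because $x\le C\lambda$, $S\le C$, and $\lambda+q/S\le y_0$.

*Step 3: Two integrals.* Constraints (5b) require the regulation range at leaf $i$ to lie between

$$f=[\hat r_0-V]^+\qquad\text{and}\qquad g_i=S\hat u_i+V\hat z_i+\hat z_i\min\{\hat r_0,C-V\}.$$

On $[0,\lambda)$ we have $f\le\hat r_0\le\min\{\hat r_0+V,C\}=g_i$. Elsewhere $f=0\le g_i$, because $S\le V$. Hence $f\le g_i$ everywhere, and (7) gives

$$\int f=[x-V\lambda]^+\le\alpha\le a_i.$$

Next, we have

$$\begin{aligned}
\int\hat z_i\min\{\hat r_0,C-V\}&=\min\{x,(C-V)\lambda\}+\min\{q,S(z_i-\lambda)\}\\
&\ge p+\min\{r_0-p,\ S(z_i-\lambda)\}\\
&\ge d_i.
\end{aligned}$$

The first line uses $S\le C-V$. The second uses $p\le x$, $p\le(C-V)\lambda$, and the definition of $q$ together with $z_i\le y_0$. The third is (6b). Therefore

$$\int f\le a_i\le r_i\le b_i\le\int g_i,\qquad\forall i\in\mathcal N.\tag{8}$$

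*Step 4: Interpolation.* For step functions $F\le G$ and a number $s$ with $\int F\le s\le\int G$, the function

$$\hat s=F+\frac{s-\int F}{\int G-\int F}\,(G-F)$$

lies between $F$ and $G$, has integral $s$, and is pointwise nondecreasing in $s$. By (8), we may apply this to $s=a_i,r_i,b_i$ with $(F,G)=(f,g_i)$. We also apply it to $a_0$ with $(F,G)=(0,\hat r_0)$, and to $b_0$ with $(F,G)=(\hat r_0,C\hat y_0)$. We obtain

$$f\le\hat a_i\le\hat r_i\le\hat b_i\le g_i\quad(i\in\mathcal N),\qquad0\le\hat a_0\le\hat r_0\le\hat b_0\le C\hat y_0.$$

Thus (4b) and (5b) also hold pointwise, and the values at every $t$ form a point of $P_2$.

The functions can jump only at the $2n+2$ numbers $y_0$, $\lambda+q/S$, $z_i$, and $1-u_i$ $(i\in\mathcal N)$. Their integral, which is the given point, is therefore a convex combination of at most $2n+3$ points of $P_2$. □

**Theorem 1** (Huang et al. 2021a). *Under (1), we have $Q_2=\operatorname{conv}(P_2)$ for every $n\ge1$.*

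*Proof.* Since $Q_2$ is convex, Proposition 1 gives $\operatorname{conv}(P_2)\subseteq Q_2$. Proposition 2 gives the reverse inclusion. □

**Remark 1.** Huang et al. (2021a) state the condition on $S$ with their model and do not repeat it in their theorem. The bounds $0\le S\le V$ cannot be dropped. To see this, suppose that $C>2V>0$ and $C>S+V$.

- If $S>V$ and $n\ge2$, take $y_0=y_2=1$, $r_0=r_2=S$, and all other original variables zero. This point lies in $P_2$ and violates (3e) for $(i,j)=(1,2)$.
- If $S<0$, no shut-down is feasible, so $y_i-u_i=y_0$ on $\operatorname{conv}(P_2)$. Yet for small $\varepsilon>0$, $Q_2$ contains the point with $y_0=1$, $y_i=1-\varepsilon$ for all $i\in\mathcal N$, and all other original variables zero.

The same method proves the two variants that Huang et al. (2021a, Remark 3) state without proof.

**Proposition 3.** *Suppose that $\underline C\ge0$ and $0\le S\le V$.*

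1. *If $S+V\le C\le2V$, then $\operatorname{conv}(P_2)$ is described by the constraints of $Q_2$ without (3c) and (3f).*
2. *If $S\le C\le S+V$, then the same holds with (3b) imposed only for $j=i$.*

*Proof.* The proof is given in Supplement S.1. □

## 4. Conclusions

Under conditions (1), the two-period hull follows from one choice of distribution for the root output. The inequalities of $Q_2$ ensure that each scenario's regulation range lies between the averages of its physical lower and upper limits, and interpolation supplies the remaining variables. The argument uses the fact that all scenarios share one parent. We make no claim about deeper trees or several generators.

## Supplement

This supplement is not used in the proof of Theorem 1.

### S.1. Proof for Proposition 3

*Part 1.* Conditions (1) hold and $C-V-S\le V-S$. Since $a_j\ge0$ and $z_k\ge0$, inequalities (3b) imply (3c) and (3f). The claim follows from Theorem 1.

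*Part 2.* The derivations of (5) and (6a), and the validity of (6a), used only $\underline C\ge0$ and $0\le S\le\min\{V,C\}$, so they still apply. The proposed system consists of (4), (6a), and

$$d_i\le\min\{r_0,(C-V)z_i\},\qquad\forall i\in\mathcal N.\tag{S.1}$$

For binary $z_i$, this is the upper bound in (5b). Hence the system is valid for $P_2$.

For the converse, we follow the proof of Proposition 2 with a different $\hat r_0$. Put $K=[C-V]^+$, so that $K\le S$.

If $r_0<Ky_0$, then $K=C-V>0$, and we take $\hat r_0=K\mathbf 1_{[0,r_0/K)}$. Then $f=0$, and (S.1) gives

$$\int\hat z_i\min\{\hat r_0,C-V\}=\min\{r_0,Kz_i\}\ge d_i.$$

If $r_0\ge Ky_0$, let $x=\max\{K\lambda,\ r_0-S(y_0-\lambda)\}$. By (6a) and $K\le S\le\min\{V,C\}$,

$$K\lambda\le x\le\min\{C\lambda,\alpha+V\lambda\},\qquad K(y_0-\lambda)\le r_0-x\le S(y_0-\lambda).$$

We take

$$\hat r_0=\frac x\lambda\,\mathbf 1_{[0,\lambda)}+\frac{r_0-x}{y_0-\lambda}\,\mathbf 1_{[\lambda,y_0)}.$$

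Then $\int f=[x-V\lambda]^+\le\alpha$. Since $\hat r_0\ge C-V$ on $[0,y_0)$, inequality (S.1) gives

$$\int\hat z_i\min\{\hat r_0,C-V\}=(C-V)z_i\ge d_i.$$

In both cases $\int\hat r_0=r_0$, $0\le\hat r_0\le C\hat y_0$, and $\hat r_0\le S$ outside $[0,\lambda)$. Thus (5a), $f\le g_i$, and (8) hold as before, and Step 4 completes the decomposition. □
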